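# The Price of Curvature Rewiring: A Phase Transition at Ollivier-Ricci Curvature −1

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-based rewiring tries to protect Graph Neural Networks (GNNs) from over-smoothing and over-squashing by moving the Ollivier-Ricci curvature of every edge toward zero. We ask how large the maximum degree must become for any method to succeed, and we find a phase transition at curvature $-1$. Every $n$-node graph of polylogarithmic degree can be rewired to curvature at least $-1-\varepsilon$ with degree $\exp(O((\log\log n)^2))$. For random graphs of sufficiently large polylogarithmic average degree, reaching $-1+\varepsilon$ requires degree $\exp((\log n)^{\Omega(1)})$. Reaching $-1/10$ requires degree $n^{\Omega(1)}$, which is optimal up to the exponent. The lower bounds allow arbitrary new edges, $n$ virtual nodes, and the deletion of half the input edges. They follow from a container theorem for all graphs whose curvature is bounded below by a constant greater than $-1$.

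## 1 Introduction

A message passing GNN uses its input graph both as data and as a communication network. A graph that serves the first purpose may serve the second poorly. Repeated aggregation can erase the differences between nodes, which is called over-smoothing (Li et al., 2018). It can also force too many messages into one feature vector, which is called over-squashing (Alon & Yahav, 2021).

Building on Topping et al. (2022), Nguyen et al. (2023) tied the first problem to positive Ollivier-Ricci curvature and the second to negative curvature. Their algorithm BORF edits the graph at both ends of the curvature range. The ideal output of such a method would be nearly flat and would keep most of the input edges. It would also have small degrees, because a node of huge degree itself squashes the messages it receives.

Does such an output exist? We show that for typical sparse inputs it does not, and we locate the curvature at which the cost jumps.

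**Contribution.** There are three main results.

1. We prove a container theorem. Every graph of degree at most $D$ and curvature at least $-1+\varepsilon$ lies in one of $\exp(n\operatorname{polylog}n)$ fixed graphs whose degree is quasi-polynomial in $D\log n$. At curvature $-1/10$ their degree is polynomial in $D\log n$. No regularity is assumed.
2. We deduce degree lower bounds for every rewiring method. We also show that a nearly flat rewiring of degree $D$ pushes almost all original neighbors to distance $\Omega(\log n/\log(D\log n))$.
3. We give an algorithm that reaches curvature $-1-\varepsilon$ with quasi-polylogarithmic degree. The threshold $-1$ is therefore sharp.

**Organization.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the container theorem, the lower bounds and the phase transition. Section 5 gives the constructions, and Section 6 concludes. The proofs are in Appendix A.

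**Notation.** Graphs are finite and simple, and need not be connected. In a graph $H$, the vertex $u$ has neighborhood $\mathcal N_u$ and degree $d_u$. The random walk matrix is $P$, and isolated vertices are ignored. The power $F^r$ joins distinct vertices at distance at most $r$ in $F$. We put $L=\lceil\log_2n\rceil$ and assume that $n$ is large. The random graph $G(n,p)$ contains each possible edge independently with probability $p$.

## 2 Related Work

**Curvature-based rewiring:** SDRF (Topping et al., 2022) and BORF (Nguyen et al., 2023) come with no guarantee on the minimum curvature they finally reach. Tori et al. (2025) and Kormann et al. (2026) question the benefit of such methods on empirical grounds. Chehreghani (2026) studies the complexity of rewiring for spectral objectives. Our bounds concern existence, so they hold regardless of running time.

**Obstructions to non-negative curvature:** The closest results concern expansion. Salez (2022) proved that bounded-degree expanders cannot have non-negative curvature. Münch & Salez (2023) showed that non-negatively curved expanders need degree $\Omega(\log n/\log\log n)$. Polynomial volume growth at bounded degree has also recently been obtained (arXiv:2612.08697).

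Expansion alone cannot give our bounds. Non-negatively curved expanders of logarithmic degree exist. Moreover, the Cartesian product of a cubic expander with a large fixed clique is a bounded-degree expander of curvature at least $-\varepsilon$. Our obstruction is the amount of information in the input graph.

**Random graphs and techniques:** Lin et al. (2011) and Bhattacharya & Mukherjee (2015) computed the curvature of random graphs, and Proposition 5.2 is an easy variant of their matching arguments. We take the notion of a container from Balogh et al. (2015) and Saxton & Thomason (2015), but do not use their theorems. Lemma 4.1 is inspired by the technique of removing correlations by revealing random variables (Montanari, 2008; Raghavendra & Tan, 2012). We also use min-wise sampling (Broder, 1997) and randomized bit-fixing paths (Valiant & Brebner, 1981).

## 3 Preliminaries

### 3.1 Ollivier-Ricci Curvature on Graphs

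Let $\mu_u$ be the uniform measure on $\mathcal N_u$. The curvature of an edge is $\kappa(u,v)=1-W_1(\mu_u,\mu_v)\in[-2,1]$, where $W_1$ is the transport distance for the graph metric (Ollivier, 2009). This is the convention of Nguyen et al. We write $\kappa(H)$ for the minimum over all edges.

For every oriented edge $(u,v)$, fix an optimal transport plan $\pi_{uv}$ on $\mathcal N_u\times\mathcal N_v$. Each of its atoms is at most $1/\max(d_u,d_v)$. A pair $(x,y)$ in its support with $x\sim y$ is a **copy** of $(u,v)$.

Let $p_0$ be the mass of the pairs with $x=y$, and let $p_1$ be the mass of the copies. All other mass travels distance at least $2$, so

$$2p_0+p_1\ge1+\kappa(u,v),\qquad |\mathcal N_u\cap\mathcal N_v|\ge p_0\max(d_u,d_v).\tag{1}$$

Thus curvature above $-1$ forces transport along triangles or squares. At $-1$, pentagons suffice.

### 3.2 Graph Rewiring

A **rewiring** of a graph $G$ on $[n]$ is any graph $H$ on at most $2n$ vertices that include $[n]$. The extra vertices are virtual nodes. The price of curvature $\kappa$ is

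$$D_\kappa(G)=\min\{\operatorname{maxdeg}H:\ H\text{ is a rewiring with }\kappa(H)\ge\kappa\text{ that keeps at least half the edges of }G\}.$$

Distances also matter. A GNN running on $H$ needs $\operatorname{dist}_H(u,v)$ layers before the features of $u$ can depend on those of $v$.

## 4 Analysis of the Price of Curvature

### 4.1 Curvature Above −1 and Compressibility

Call $v\in\mathcal N_u$ a **$\Delta$-rich** neighbor of $u$ if $d_u,d_v\le\Delta$ and $\pi_{uv}$ gives mass at least $1/L$ to copies $(x,y)$ with $d_x\le d_v$ and $d_y\le\Delta$. The first lemma says that polylogarithmically many bits per vertex locate almost all rich neighbors, up to a short list.

**Lemma 4.1.** *There is an absolute constant $c_0$ with the following property. For each $\Delta\ge L^{c_0}$ there is a family of at most $\exp(nL^{c_0})$ graphs on $[n]$, each of maximum degree at most $\Delta^{c_0}$. For every graph $H$ on $[n]$, some member of the family joins each vertex $u$ to all but at most $d_u/L^2$ of its $\Delta$-rich neighbors in $H$.*

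In an irregular graph, an edge can fail to be rich because its copies have much larger degrees. The same can happen to those copies, through many levels. The next theorem controls this recursion.

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds for all large $n$ and all $D\ge2$. There is a family of at most $\exp(n(\log n)^C)$ graphs on $[n]$, called containers, such that every $H$ on $[n]$ with maximum degree at most $D$ and $\kappa(H)\ge-1+\varepsilon$ is a subgraph of a container. The containers can be chosen with maximum degree at most*

- *(a) $\exp\big((\log(D\log n))^C\big)$ in general;*
- *(b) $(D\log n)^C$ if $\varepsilon\ge9/10$.*

The bound on the number of containers does not depend on $D$, although $H$ may have $nD/2$ edges.

### 4.2 Curvature Above −1 and Loss of the Input Graph

A random graph nearly avoids every member of a small family of sparse graphs. This gives the following result.

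**Theorem 4.3.** *For every $\varepsilon\in(0,1)$ there is $C$ such that $G\sim G(n,d/n)$ with $d\le\sqrt n$ has the following property with probability $1-o(1)$. For every $D\ge2$ and every rewiring $H$ with maximum degree at most $D$ and $\kappa(H)\ge-1+\varepsilon$, all but $n(\log n)^C$ edges $uv$ of $G$ satisfy*

$$\operatorname{dist}_H(u,v)\ge\frac{\log n}{(\log(D\log n))^C}.$$

*If $\varepsilon\ge9/10$, the bound improves to*

$$\operatorname{dist}_H(u,v)\ge\frac{\log n}{C\log(D\log n)}.\tag{2}$$

The order of (2) is optimal. Let $n=q^k$ with $q\ge\log n$, and take the Cartesian product of $k$ cliques of size $q$. It has non-negative curvature, degree $D=k(q-1)$, and diameter $k=O(\log n/\log(D\log n))$. This graph ignores the input entirely. So for almost all original neighbors, no nearly flat rewiring improves on its depth by more than a constant factor.

Combining Theorem 4.3 with the constructions of Section 5 gives the main result.

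**Theorem 4.4.** *Fix $\kappa\in(-2,0)$ with $\kappa\ne-1$. There are $c,A_0>0$ such that the following holds with probability $1-o(1)$ for $G\sim G(n,d/n)$, where $d=(\log n)^A$ and $A\ge A_0$ is fixed.*

| Target curvature | Price |
|---|---|
| $\kappa<-1$ | $D_\kappa(G)\le\exp(O((\log\log n)^2))$ |
| $\kappa>-1$ | $D_\kappa(G)\ge\exp((\log n)^c)$ |
| $\kappa\ge-1/10$ | $n^c\le D_\kappa(G)\le2\sqrt n\log n$ |

These lower bounds apply to BORF with any number of batches and any edit budget.

## 5 Hierarchical Midpoint Rewiring

Below $-1$, an edge needs no copies. It is enough to link the two neighborhoods by paths of length two. We attach each vertex to a large group of virtual nodes, and link the groups of adjacent vertices through a midpoint. The new edges need the same treatment, but they are half as long in an auxiliary hypercube. The recursion therefore ends after about $\log_2L$ levels.

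For an input of maximum degree $d\ge1$, put $h=\lceil\log_2L\rceil$, $\eta=1/\lceil6/\varepsilon\rceil$ and $\Lambda=6dL^2$. Let $A$ and $K$ be the least powers of two with $A\ge2(h+1/\eta)/\varepsilon$ and $K\ge3\Lambda A/\eta$. If $AK^{h+1}>2^L$, return the complete graph. Otherwise run Algorithm 1.

> **Algorithm 1: Hierarchical Midpoint Rewiring**
>
> 1. Give the vertices of $G$ independent uniform labels in $\{0,1\}^L$.
> 2. Orient each edge $e=(u,v)$. For $0\le i\le2^h$, let the point $z_i(e)$ take its first $\min(i,L)$ bits from the label of $v$ and the rest from the label of $u$.
> 3. For $1\le j\le h+1$, partition the cube by prefixes into level-$j$ cells of $AK^j$ points. Give each cell a numbered group of virtual nodes. Its size is $K^j$ if $j\le h$, and $K^{h+1}/\eta$ at the top level $h+1$.
> 4. Keep $G$. Join each original vertex to the entire level-1 group of its label. Join each group below the top completely to the group of its parent cell. Make each top group a clique.
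> 5. For each $e$, each level $j$, and each pair $i,i'$ of consecutive multiples of $\max(1,2^{h-j})$, consider the level-$j$ groups of $z_i(e)$ and $z_{i'}(e)$. If they differ, join their equally numbered nodes.

**Theorem 5.1.** *Let $G$ have $n$ vertices and maximum degree $d\ge1$, and let $\varepsilon\in(0,1)$. With probability $1-o(1)$, the output $H\supseteq G$ has at most $\varepsilon n$ virtual nodes and satisfies*

$$\kappa(H)\ge-1-\varepsilon,\qquad\operatorname{maxdeg}H\le\big(d\log n/\varepsilon\big)^{O(\log\log n)}.$$

If polynomial degree is allowed, both ends of the curvature range can be removed by adding random edges.

**Proposition 5.2.** *Every graph on $[n]$ of maximum degree at most $2\sqrt n$ has a supergraph on $[n]$ of maximum degree at most $2\sqrt n\log n$ in which every edge satisfies $|\kappa(u,v)|=O(1/\log n)$.*

## 6 Conclusion

Curvature can be raised to just below $-1$ at quasi-polylogarithmic cost in degree. For random inputs of large enough polylogarithmic degree, every fixed target above $-1$ costs far more, and near-flatness costs polynomial degree. On these inputs a rewiring method must give up uniform flatness, small degree, or the input edges.

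**Limitations.** The results are asymptotic, and the constants are not optimized. They concern the minimum edge curvature of unweighted graphs and make no claim about predictive accuracy. The lower bounds need average input degree at least a fixed power of $\log n$. We do not settle the case $\kappa=-1$ or the optimal exponent near zero. We also leave open whether the price is polynomial for $-1<\kappa<-1/10$.

## A Proofs

We repeatedly use the following **sampling fact**. Choose items independently with probabilities $\min(1,p_i)$. A set of items with $\sum p_i=\Omega(L^2)$ is missed with probability $e^{-\Omega(L^2)}$. So any $n^{O(1)}$ such sets, fixed in advance, are all hit with probability $1-o(1)$. By Markov's inequality, we may also require any fixed number of counts to be at most a constant times their means.

By **ranks** we mean independent uniform variables $r(z)\in[0,1]$ on the vertices.

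### A.1 Proof of Lemma 4.1

We may assume $\Delta\le n/2$, since otherwise the complete graph works. Let $H$ be uniform in an arbitrary nonempty set $\mathcal H$ of graphs on $[n]$. It suffices to find $\exp(nL^{O(1)})$ graphs that serve half of $\mathcal H$. We can then remove that half and repeat at most $n^2$ times.

**Step 1: a random experiment.** Let $c$ be a large absolute constant, and take $c_0$ much larger. The experiment has two parameters, powers of two $\delta\le2\Delta$ and $t\le\Delta$. Put each vertex in a set $U$ with probability $1/t$. Define the star of $y$ by

$$S(y)=\{x\in\mathcal N_y\cap U:d_x\le\delta\}\quad\text{if }d_y\le\Delta,$$

and by $S(y)=\emptyset$ otherwise. Draw $k=\lceil L^cnt/\delta\rceil$ independent uniform vertices $y_1,\dots,y_k$ and reveal their stars. Their expected total size is at most $k\delta/t=O(nL^c)$.

The *past* at time $i$ consists of $U$ and the pairs $(y_j,S(y_j))$ with $j<i$. Let $\Gamma_i$ join distinct vertices $v,x$ when

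$$\mathbb E\big[\#\{y:v,x\in S(y)\}\mid\text{past}\big]\ge\Delta^{-3}.$$

Every vertex lies in at most $2\Delta$ stars, each of size at most $\Delta$. Hence $\Gamma_i$ has maximum degree at most $2\Delta^5$.

Next we record some edges of $H$. Each $u$ picks a uniform *anchor* in $\mathcal N_u\cap U$, if this set is nonempty, and records the edge to it. Mark each vertex independently with probability $1/\delta$, and record every edge $vy$ with $y$ marked and $d_v\le\delta$. Discard recorded edges with an endpoint of degree above $2\Delta$. At most $2n$ edges are recorded in expectation.

The output consists of the recorded edges and $\Gamma_i$, for a uniform $i\in[k]$.

**Step 2: few stars contain an unpredicted pair.** For a fixed nonempty set $A$ with $|A|\le\Delta$, let $\phi_i(A)$ count the $y$ for which $S(y)\cap A$ contains two distinct vertices not adjacent in $\Gamma_i$. Let $\xi_i$ indicate that $y_i$ is such a vertex.

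By the definition of $\Gamma_i$, we have $\mathbb E[\xi_i\mid\text{past}]\le|A|^2/(n\Delta^3)$. These $k$ bounds sum to at most $|A|$, because $\Delta\ge2L^c$. On the other hand, $\mathbb E[\xi_i\mid\text{past},H]=\phi_i(A)/n$. Iterated conditioning gives, respectively,

$$\mathbb E\exp\Big(\sum_i\xi_i\Big)\le e^{2|A|},\qquad\mathbb E\exp\Big(\sum_i\frac{\phi_i(A)}{2n}-\sum_i\xi_i\Big)\le1.$$

By Markov's inequality, both exponents are at most $30|A|L$, except with probability $n^{-30|A|}$. A union bound shows that with probability at least $1-n^{-28}$,

$$\frac1k\sum_i\phi_i(A)\le120L^{1-c}\,\frac{|A|\delta}{t}\quad\text{for all }A\text{ with }|A|\le\Delta.\tag{3}$$

Call $H$ *typical* if, given $H$, (3) fails with probability at most $n^{-10}$ for each pair $(\delta,t)$. Then $H$ is typical with probability $1-o(1)$.

**Step 3: the experiment finds rich neighbors.** Fix a typical $H$, a vertex $u$ with $d_u\ge2L$, and a set $B$ of more than $d_u/L^2$ rich neighbors of $u$. The symbols $\gtrsim$ and $\lesssim$ will hide powers of $L$ whose exponents are absolute and independent of $c$.

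*Claim.* For some $(\delta,t)$, the expected number of vertices of $B$ within distance $4$ of $u$ in the output is $\gtrsim d_u$.

Choose $\delta$ and shrink $B$ so that $|B|\gtrsim d_u$ and $\delta/2<d_v\le\delta$ for all $v\in B$. Let $\pi_v$ be the restriction of $\pi_{uv}$ to the copies $(x,y)$ that witness richness and have $x\ne v$. Its mass is at least $1/(2L)$.

Call $(v,y)$ an *incidence* if $\sum_x\pi_v(x,y)\ge1/(4L\delta)$. This sum never exceeds $2/\delta$, so each $v\in B$ has between $\delta/(8L)$ and $\delta$ incidences.

By pigeonholing, there is a power of two $t\le d_u$ for which the set $Y$ of vertices $y$ with at least $t$ and fewer than $2t$ incidences satisfies $t|Y|\gtrsim d_u\delta$. Let $B'$ consist of the $v\in B$ with at least $t|Y|/(2d_u)\gtrsim\delta$ incidences in $Y$. There are at least $t|Y|/2$ incidences in $B'\times Y$.

For each of these incidences $(v,y)$, give the triple $(v,x,y)$ weight $\pi_v(x,y)$. The total weight is $\gtrsim d_u$. A fixed pair $(v,x)$ carries weight at most $1/d_u$, and a fixed pair $(v,y)$ carries at most $2/\delta$.

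Put $A=\mathcal N_u\cap U$. Let $\mathcal E$ be the event that (3) holds, that $|A|\le20Ld_u/t$, and that each $y\in Y$ has at most $20L$ incidences with $v\in U$. By Chernoff's bound, $\Pr(\mathcal E)\ge1-n^{-9}$.

The triples with $v,x\in U$ have expected weight $\gtrsim d_u/t^2$. This remains true after restricting to $\mathcal E$. In each such triple, $v$ and $x$ lie in $S(y)\cap A$. On $\mathcal E$, those with $vx\notin\Gamma_i$ therefore have weight at most $40L\phi_i(A)/\delta$. By (3), its average over $i$ is $\lesssim L^{-c}d_u/t^2$.

For large $c$, the triples with $v,x\in U$ and $vx\in\Gamma_i$ thus have expected weight $\gtrsim d_u/t^2$ on $\mathcal E$. They involve $\gtrsim d_u^2/t^2$ distinct pairs $(v,x)$ in expectation. Let $R\subseteq B'\cap U$ be the set of $v$ that form such a pair with the anchor of $u$. Then

$$\mathbb E\big[|R|\mathbf 1_{\mathcal E}\big]\gtrsim d_u/t.$$

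Every vertex of $R$ is within distance $2$ of $u$ in the output.

On $\mathcal E$, the set $Y_R$ of vertices of $Y$ incident with $R$ has size $\gtrsim|R|\delta$. It therefore has $\gtrsim|R|\delta t$ incidences with $B$. Suppose that $v'\in B$ has $j\le\delta$ incidences in $Y_R$. With probability at least $j/(2\delta)$, one of these $j$ vertices is marked, and then $v'$ is within distance $2$ of $R$. Summing over $v'$ proves the claim.

**Step 4: repetition and encoding.** By the claim, there is an absolute constant $c_1$ such that all but $d_u/L^2$ rich neighbors of $u$ are within distance $4$ with probability at least $L^{-c_1}$, each for some $(\delta,t)$. Otherwise we could apply the claim to the set of exceptions.

Run the experiment independently $\lceil L^{c_1+2}\rceil$ times for each parameter pair. Also record all edges from vertices of degree below $2L$ to their rich neighbors. Let $F$ be the fourth power of the union of these graphs. Its maximum degree is $\Delta^{O(1)}$.

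With probability at least $1/2$, the graph $F$ serves $H$, and the stars and recorded edges have total size $nL^{O(1)}$. The variables $U,y_1,\dots,y_k,i$ of all runs are independent of $H$, so we can fix them while keeping this probability. Then $F$ is determined by the stars and recorded edges, which take $nL^{O(1)}$ bits. ∎

In what follows, a rich neighbor of $u$ that the chosen graph does not join to $u$ is called **exceptional** for $u$.

### A.2 Proof of Theorem 4.2(a)

We may assume $L^{c_0}\le D\le n$. Implied constants may depend on $\varepsilon$. Put $\sigma=\varepsilon/2$, $\lambda=\sigma/100$ and $\beta=2/\sigma$.

Let $F$ be given by Lemma 4.1 with $\Delta=D$. Draw ranks, and let $M$ consist of the edges $xz$ with $r(z)\le L^2/d_x$. By (1) and sampling, we may assume that $|M|=O(nL^2)$ and that every edge with $p_0\ge\varepsilon/4$ lies in $M^2$. Put $F_0=F\cup M^2$. Every edge of $H$ outside $F_0$ has $p_1\ge\sigma$.

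**Effective degrees.** Define

$$w(u)=\sum_{t\ge0}2^{-t}\sum_z\frac{P^t(u,z)}{d_z},\qquad b(u)=\frac1{w(u)},\qquad b(uv)=\min(b(u),b(v)).$$

Then $b(u)\le d_u$ and $Pw\le2w$. Stationarity of the degree measure gives $\sum_ud_uw(u)\le2n$. Hence

$$\mu_u\{x:b(x)<\lambda b(u)\}\le2\lambda,\qquad\sum_{e\in H}\frac1{b(e)}\le2n.\tag{4}$$

**Admissible copies.** Order each neighborhood by nondecreasing degree. A copy $(x,y)$ of an edge $(u,v)\notin F_0$ is *admissible* if:

- $b(x)\ge\lambda b(u)$ and $b(y)\ge\lambda b(v)$;
- $x$ is not exceptional for $u$;
- when $v$ is not a rich neighbor of $u$, the vertex $x$ comes at least $\sigma d_u/4$ places after $v$ in $\mathcal N_u$.

These conditions exclude mass at most $4\lambda+L^{-2}+L^{-1}+\sigma/4\le\sigma/2$. Let $\nu_{uv}$ be $\pi_{uv}$ conditioned on the admissible copies. Then $\nu_{uv}\le\beta\pi_{uv}$.

**Turning walks.** Given an edge $(u,v)$, put $x_0=v$. While $ux_i\notin F_0$, draw $(x_{i+1},y_i)$ from $\nu_{ux_i}$. For $i\ge1$ the vertex $x_i$ is not exceptional. So if $ux_i\notin F_0$, it is not rich, and the next step advances $\sigma d_u/4$ places. The process therefore stops at some $s\le1+4/\sigma$.

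We call $x_0,y_0,x_1,\dots,x_s,u$ the *turning walk* of $(u,v)$. It is a walk in $H$ of bounded length, and its last edge lies in $F_0$.

Call a pair $\{x,z\}$ *short* if $P^t(x,z)\ge D^{-3}$ or $P^t(z,x)\ge D^{-3}$ for some $1\le t\le L$. Edges are short. By reversibility, each vertex lies in at most $LD^4$ short pairs.

**Lemma A.1.** *There are $B,\gamma,C_1>0$, depending only on $\varepsilon$, with the following property. Let $L^{C_1}\le a\le2D$, and let a graph $K\supseteq F_0$ contain every edge $e$ of $H$ with $b(e)\ge a^{1+\gamma}$. Then there is a set $W$ of $O(nL^3)$ short pairs such that $(K\cup W)^B$ contains every edge of $H$ with $b(e)\ge a$.*

*Proof.* We join the ends of each such edge by a random walk that may use two auxiliary sets of pairs, $E_1$ and $E_2$. These sets are too large to record. We will show that no pair in them is used often, so that sparse samples suffice.

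The lengths of all our walks are bounded in terms of $\sigma$ alone. Let $B$ be such a bound. Put $\gamma=1/(100B^2)$ and $g=a^{1/(10B)}$, and take $C_1$ large.

**Step 1: a fixed walk for each edge.** Sample a vertex set $S$ with density $L^2/a$. If $(u,v)\notin F_0$ and $b(v)\ge\lambda^5a$, the second coordinate of $\nu_{uv}$ takes $\Omega(a)$ values. We may assume that one of them lies in $S$.

Let $E_1$ be the set of edges of $H\setminus K$ that meet $S$. By (4), $|H\setminus K|\le2na^{1+\gamma}$. So we may also assume $|E_1|\le na^{2\gamma}$.

For each edge $f\notin K$ with $b(f)\ge\lambda^4a$, fix a turning walk $Q_f$ with all $y_i\in S$. It lies in $K\cup E_1$. For $f\in K$, put $Q_f=f$. Only $O(n)$ edges of $E_1$ lie on more than $a^{1+\gamma}$ of these walks. Move those edges from $E_1$ to $W$.

**Step 2: repeated copying.** Let $f=(x,y)$ be an edge with $b(f)\ge\lambda^2a$. Starting from $f_0=f$, draw $f_{t+1}$ from $\nu_{f_t}$ until a stopping time $\tau$. Write $f_t=(x_t,y_t)$ and $q_t(f')=\Pr(\tau\ge t,\ f_t=f')$. The stopping rule is defined recursively. We stop at time $t$

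- with *type I* if $f_t\in K$ or $q_t(f_t)\le1/(ag)$;
- otherwise with *type II* if $t\ge2$ and $b(f_{t-1})\le\beta b(f_{t-2})$.

Every step except the last two multiplies $b(f_t)$ by more than $\beta$, and edges outside $K$ have $b<a^{1+\gamma}$. Hence $\beta^\tau=O(a^\gamma)$ and $\tau\le L$. Every visited vertex has $b\ge\lambda^4a$.

Obtain $\tilde P$ from $P$ by zeroing the rows of vertices of degree below $\lambda^4a$. All entries of its positive powers are $O(1/a)$. We have $q_t(x',y')\le\beta^t\tilde P^t(x,x')$, and likewise for $y$. Put $\theta=1/(ag^2)$. Since $a^\gamma=o(g)$,

$$q_t(x',y')>\frac1{ag}\quad\Longrightarrow\quad\tilde P^t(x,x')\ge2\theta\ \text{ and }\ \tilde P^t(y,y')\ge2\theta.\tag{5}$$

Draw fresh ranks. Let $E_2$ consist of:

- the edges $xz$ with $r(z)\le g^3/d_x$;
- the pairs $\{x,z\}$ that satisfy $\tilde P^t(x,z)\ge\theta$ for some $1\le t\le L$ and have an endpoint of rank at most $g^4/a$.

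These pairs are short. Their expected number is at most $ng^3+2nLg^6$, so we may assume $|E_2|\le ng^7$.

Suppose $\tilde P^t(x,x')\ge2\theta$ with $2\le t\le L$. This quantity is the average of $\tilde P^{t-1}(z,x')=O(1/a)$ over $z\in\mathcal N_x$. Hence $\Omega(d_x/g^2)$ neighbors $z$ satisfy $\tilde P^{t-1}(z,x')\ge\theta$. By sampling, one of them has rank at most $g^3/d_x\le g^4/a$. Therefore

$$\tilde P^t(x,x')\ge2\theta,\quad2\le t\le L\quad\Longrightarrow\quad\operatorname{dist}_{E_2}(x,x')\le2.\tag{6}$$

Add to $W$ all edges $xz$ with $r(z)\le L^2/d_x$. Also add each edge $f'$ independently with probability $\min(1,L^3/b(f'))$. By (4), this adds $O(nL^3)$ edges.

**Step 3: a route for $f$.** We define a walk from $x$ to $y$ in $K\cup W\cup E_1\cup E_2$.

*Suppose type I has probability at least $1/2$.* Draw a trajectory conditioned on type I. If $\tau=0$, use $f$ itself. Otherwise use

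$$x\rightsquigarrow x_{\tau-1},\ x_\tau,\ y_\tau,\ y_{\tau-1}\rightsquigarrow y.$$

The outer segments are empty if $\tau=1$ and are edges of $H$ if $\tau=2$. If $\tau\ge3$, they are the walks in $E_2$ given by (5) and (6). Replace each edge $f'$ outside those $E_2$-walks by $Q_{f'}$.

*Suppose type II has probability greater than $1/2$.* For $t\ge2$, define

$$\alpha_t(f')=\Pr\big(\tau\ge t,\ f_{t-1}=f',\ b(f_{t-1})\le\beta b(f_{t-2})\big).$$

The event here forces $\tau=t$, so these numbers sum to at most $1$. Every atom of $\nu_{f''}$ is at most $\beta/b(f'')$, which gives $\alpha_t(f')\le\beta^2/b(f')$.

Call $(t,f')$ *useful* if $\alpha_t(f')>0$ and $\nu_{f'}\{f'':q_t(f'')>1/(ag)\}\ge1/4$. The useful pairs have total $\alpha$-mass at least $1/4$, since otherwise type II would have probability at most $1/2$. So the edges occurring in useful pairs satisfy $\sum1/b(f')=\Omega(1/L)$. By sampling, one of them, say $f'=(x',y')$ with time $t$, lies in $W$.

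By (5), $\Omega(d_{x'})$ neighbors $z$ of $x'$ satisfy $\tilde P^t(x,z)\ge\theta$. One of them has rank at most $L^2/d_{x'}\le g^4/a$. Choose $z'\in\mathcal N_{y'}$ in the same way. The route is $x,z,x',y',z',y$. Its outer steps are trivial or lie in $E_2$, and its three inner steps lie in $W$.

**Step 4: routes are spread out.** Now let $f$ be random, and suppose that each of its endpoints equals any given vertex with probability $O(1/a)$. For each $t$, the vertex $x_t$ then has atoms $O(1/a)$, and the edge $x_tx_{t+1}$ has atoms $O(1/a^2)$. The same holds on the $y$ side. Conditioning on type I costs a factor of at most $2$.

Every $E_2$-step of a route contains $x$, $y$, $x_{\tau-1}$ or $y_{\tau-1}$. So a given pair of $E_2$ is used with probability $O(L/a)$.

A given edge outside $K$ is the last edge of a type I trajectory with probability $O(L/(ag))$, by the stopping rule. Together with the bound for $x_tx_{t+1}$, this shows that each $Q_{f'}$ with $f'\notin K$ is used with probability $O(L/(ag))$. An edge remaining in $E_1$ lies on at most $a^{1+\gamma}$ of these walks. It is therefore used with probability $O(La^\gamma/g)$.

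**Step 5: sparsification.** Let $(u,v)\notin K$ be an edge with $b(uv)\ge a$. Draw $(x,y)$ from $\nu_{uv}$, and attach the random turning walks of $(u,x)$ and $(v,y)$ to the edge $xy$. This gives a walk from $u$ to $v$ whose first and last edges lie in $F_0$.

Each inner vertex has $b\ge\lambda^2a$. It is drawn from a law bounded by $\beta\mu_z$ for some $z$ with $d_z\ge\lambda a$, so its atoms are $O(1/a)$. Replace each inner edge by its route. The resulting walk has length at most $B$ and obeys the bounds of Step 4.

Treat $E_1$ and $E_2$ as disjoint sets. Keep their elements independently with probabilities $a^{-2\gamma}$ and $g^{-7}$, respectively. At most $2n$ are kept in expectation. Let $Z$ be the average, over the random walk, of

$$\frac{\mathbf 1\{\text{all its }E_1\text{- and }E_2\text{-steps are kept}\}}{\Pr(\text{all these steps are kept})}.$$

Then $\mathbb EZ=1$. Two independent walks contribute more than $1$ to $\mathbb EZ^2$ only if they share an element of $E_1$ or $E_2$. Separating the case where they share an element of $E_2$ gives

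$$\mathbb EZ^2\le1+O(La^\gamma/g)\,a^{2\gamma B}+O(L/a)\,g^{7B}\le2.$$

So some walk survives with probability at least $1/2$. Repeat the sampling $3L$ times, and add everything kept to $W$. With positive probability, this adds $O(nL)$ pairs and serves every edge. ∎

**Completing the proof.** Put $a_j=(2D)^{(1+\gamma)^{-j}}$ and $K_0=F_0$. No edge has $b\ge a_0$. While $a_{j+1}\ge L^{C_1}$, apply Lemma A.1 to $K_j$ with $a=a_{j+1}$, and put $K_{j+1}=(K_j\cup W_j)^B$.

This stops after $J=O(\log\log D)$ rounds. By (4), at most $2nL^{2C_1}$ edges of $H$ lie outside $K_J$. Let $W$ consist of these edges, $M$, and all the $W_j$. Then

$$H\subseteq(F\cup W)^{2B^J}.$$

The graph $F\cup W$ has maximum degree $D^{O(1)}$ and is specified by $nL^{O(1)}$ bits. Since $B^J=(\log D)^{O(1)}$, the graphs on the right form the required family. ∎

### A.3 Proof of Theorem 4.2(b)

Here $2p_0+p_1\ge0.9$ on every edge. We will use only a bounded number of steps at each degree scale.

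Assume again that $L^{c_0}\le D\le n$. Put $\Delta_0=L^{c_0}$ and $\Delta_{k+1}=\Delta_k^{4/3}$. Let $m$ be least with $\Delta_m\ge D$, and apply Lemma 4.1 at each of $\Delta_0,\dots,\Delta_m$.

The *level* $\ell(u)$ is the least $k$ with $d_u\le\Delta_k$ and $\mu_u\{x:d_x>\Delta_k\}\le0.15$. The level of an edge is the larger level of its endpoints.

Define $M$ as in A.2, and let $M_k$ be its restriction to vertices of degree at most $\Delta_k$. Let $F_k$ be the union of $M_k^2$ and the graphs from Lemma 4.1 at scales up to $k$. Its maximum degree is $\Delta_k^{O(1)}$.

**Step 1: good neighbors.** Call $x\in\mathcal N_u$ *good* for $u$ if it is not exceptional at any scale and $\mu_u\{x':d_{x'}\le d_x\}\ge0.42$. At most $0.43d_u$ neighbors are not good. We claim that

$$x\text{ is good for }u\quad\Longrightarrow\quad ux\in F_{\ell(ux)}.\tag{7}$$

Let $k=\ell(ux)$. Delete from $\pi_{ux}$ the pairs $(x',y)$ with $d_y>\Delta_k$, which have mass at most $0.15$. The remaining masses satisfy $2p_0'+p_1'\ge0.6$.

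If $p_0'\ge0.005$, then $u$ and $x$ have $\Omega(\max(d_u,d_x))$ common neighbors of degree at most $\Delta_k$. Sampling gives $ux\in M_k^2$.

Otherwise $p_1'\ge0.59$. The pairs with $d_{x'}>d_x$ have mass at most $0.58$, so $x$ is $\Delta_k$-rich. Since $x$ is not exceptional, (7) follows.

**Step 2: rising and final edges.** A copy $(x,y)$ of $(u,v)$ is *good* if $x$ is good for $u$ and $y$ is good for $v$. If $p_0<0.005$, then $p_1\ge0.89$, and the good copies have mass at least $0.03$.

Call $(u,v)$ *rising* if $p_0<0.005$ and mass at least $0.01$ lies on good copies with

$$\min(d_x,d_y)>100\max(d_u,d_v).$$

For a rising edge, now let $\nu_{uv}\le100\pi_{uv}$ be the plan conditioned on these copies.

Let $W$ contain all edges with an endpoint of degree at most $\Delta_0$. Add each other edge $xy$ with probability $\min(1,L^3/\min(d_x,d_y))$. We may assume $|W|\le nL^{O(1)}$.

Call an edge *final* if it lies in $W$ or is not rising. The ends of a final edge are within distance $3$ in $F_m\cup W$. Indeed, an edge with $p_0\ge0.005$ lies in $M^2$. Any other non-rising edge has at least $0.02\max(d_u,d_v)$ good copies with $\min(d_x,d_y)\le100\max(d_u,d_v)$. By sampling, one of them lies in $W$, and (7) applies.

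**Step 3: shortcuts.** Fix $k\ge1$, and write $a=\Delta_{k-1}$ and $\Delta=\Delta_k=a^{4/3}$. Put $\tilde P(z,z')=1/d_z$ if $d_z>a$, $z'$ is good for $z$, and $\ell(zz')\le k$. All other entries are zero. By (7), $\tilde P$ is supported on $F_k$.

For each $1\le s\le L$ and each $(z,z')$ with $\tilde P^s(z,z')\ge\Delta^{-2}$, put $zz'$ into a set $J_k$ with probability $\min(1,L^2\tilde P^s(z,z'))$. We may assume $|J_k|=O(nL^3)$. By reversibility of $P$, the maximum degree of $J_k$ is at most $2L\Delta^3$.

Let $T_k=F_k\cup J_1\cup\dots\cup J_k$. We claim that for $t\le L$,

$$\tilde P^t(x,x')\ge a/\Delta^2\quad\Longrightarrow\quad\operatorname{dist}_{T_k}(x,x')\le3.\tag{8}$$

This is clear for $t\le2$. For $t\ge3$, consider the at most $\Delta^2$ pairs $(z,z')$ with $\tilde P(x,z)>0$ and $\tilde P(z',x')>0$. Entries of $\tilde P$ are at most $1/a$, so these pairs satisfy

$$\sum\tilde P^{t-2}(z,z')\ge a^3/\Delta^2\ge2.$$

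Terms below $\Delta^{-2}$ contribute at most $1$. By sampling, one of the other pairs lies in $J_k$, which proves (8).

**Step 4: leaving a level.** Let $e=(u,v)$ be a non-final edge of level $k$. Then $k\ge1$. We claim that $e$ can be moved to an edge $e'$ that is final or has level above $k$. Each endpoint moves distance at most $6$ in $T_{\max(k,\ell(e'))}$.

Call an edge an *exit* if it is not rising or has level above $k$. We stop whenever we reach an exit. Assume $\ell(u)=k$.

First we reach an endpoint of degree above $a$. If $d_u\le a$, then more than $0.15d_u$ neighbors of $u$ have degree above $a$, by minimality of $\ell(u)$. These are the neighbors of largest degree, so at least $0.14d_u$ of them are good. The copies $(x,y)$ with such an $x$ have mass at least $0.03$, and so involve at least $0.03d_v$ vertices $y$. By sampling, one of these copies has $vy\in M$. Move to it.

One more move, along any copy in the support of $\nu$, gives an edge $f_0=(x_0,y_0)$ with both degrees above $a$.

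Now draw $f_{t+1}$ from $\nu_{f_t}$, and put $q_t(f')=\Pr(\tau\ge t,\ f_t=f')$. Here $\tau$ is the first time at which $f_t$ is an exit or $q_t(f_t)\le1/\Delta$. For $t<\tau$ we have $100^ta\le\Delta$, so $\tau\le L$.

If some trajectory ends at an exit, choose it. Otherwise each oriented edge is the last one with probability at most $L/\Delta$. There are then at least $\Delta/(2L)$ possible last edges, all with degrees at most $\Delta$. By sampling, one lies in $W$. Choose a trajectory ending there.

If $\tau=0$, we are done. Otherwise let $t=\tau-1$ and $f_t=(x_t,y_t)$. Then

$$\tilde P^t(x_0,x_t)\ge100^{-t}q_t(f_t)\ge a/\Delta^2,$$

and likewise on the $y$ side. By (8), we reach $f_t$ in at most three steps on each side. By (7), one more step reaches $e'=f_\tau$. This proves the claim.

**Step 5: the container.** Iterate Step 4 until the edge is final. Levels strictly increase before the last iteration. So the ends of every edge of $H$ are joined by a walk that takes:

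1. at most six steps in each of $T_1,\dots,T_m$, in this order;
2. at most fifteen steps in $T_m\cup W$, where $T_0=F_0$;
3. at most six steps in each of $T_m,\dots,T_1$, in this order.

Let the container consist of all pairs joined by such a walk. It is specified by $nL^{O(1)}$ bits. Since $\log\Delta_k$ grows geometrically, its maximum degree is at most

$$\prod_{k\le m}\Delta_k^{O(1)}=\Delta_m^{O(1)}=D^{O(1)}.\qquad∎$$

### A.4 Proofs of Theorems 4.3 and 4.4

Pad each rewiring to $2n$ vertices with isolated vertices, and apply Theorem 4.2. For a given $D$, this yields at most $e^s$ containers, where $s=\lceil n(\log n)^{C'}\rceil$ for a constant $C'\ge1$. Let $R\ge2$ be the bound on their degrees, and put $r=\lfloor\log n/(4\log R)\rfloor$.

For each container $F$, the graph $F^r$ has at most $n^{3/2}$ edges inside $[n]$. The number of them present in $G$ is binomial with mean at most $n$. It reaches $2s$ with probability at most $(en/2s)^{2s}\le e^{-2s}$.

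Take a union bound over all containers and all $D\le2n$. With probability $1-o(1)$, every $H$ in question has fewer than $2s$ edges $uv$ of $G$ with $\operatorname{dist}_H(u,v)\le r$. Substituting the two values of $R$ and enlarging the constant proves Theorem 4.3.

For Theorem 4.4, take $A_0=C+1$ with $C\ge1$. With probability $1-o(1)$, the graph $G$ has $(1+o(1))nd/2$ edges and maximum degree at most $2d$. A rewiring that keeps half of these edges keeps one to which Theorem 4.3 applies. That edge has distance $1$, which gives both lower bounds. The upper bounds follow from Theorem 5.1 and Proposition 5.2. ∎

### A.5 Proof of Theorem 5.1

If $AK^{h+1}>2^L$, the complete graph has non-negative curvature and obeys the degree bound. Assume otherwise. The number of virtual nodes is $2^L(h+1/\eta)/A\le\varepsilon n$.

**Loads.** Split the edges of $G$ into at most $2d$ matchings. For a fixed matching and index $i$, the points $z_i(e)$ are independent and uniform. A given point occurs more than $L$ times with probability at most $(e/L)^L=n^{-\omega(1)}$. So with probability $1-o(1)$, every point equals $z_i(e)$ for at most $\Lambda$ pairs $(e,i)$. Similarly, every point labels at most $L$ vertices.

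**Neighborhoods.** For a node $x$, let $\operatorname{Up}(x)$ be the group one level above it to which it is completely joined. For a top node, let it be its own group.

- An original vertex has at most $d\le\eta K$ neighbors outside $\operatorname{Up}(x)$.
- A node at level $1\le j\le h$ has at most $\Lambda AK^j$ neighbors below it and at most $2\Lambda AK^j$ at its own level. The total is at most $\eta K^{j+1}\le\eta|\operatorname{Up}(x)|$.
- A top node has $K^{h+1}=\eta|\operatorname{Up}(x)|$ neighbors below it. It has at most $L$ neighbors in other top groups, because consecutive points differ in at most one bit.

In all cases, $\mu_x$ is within total variation $3\eta$ of the uniform measure on $\operatorname{Up}(x)$. Every degree is at most $2K^{h+1}/\eta=(dL/\varepsilon)^{O(\log L)}$.

**Curvature.** For each edge $xy$, the uniform measures on $\operatorname{Up}(x)$ and $\operatorname{Up}(y)$ can be coupled at distance at most $2$.

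For an edge between levels or inside a top clique, the two groups are equal or completely joined. For a matching edge at level $h$ or $h+1$, they are equal or matched.

Every other edge is original or lies at a level $j<h$. It comes from two points $z_i(e)$ and $z_{i'}(e)$. One level higher, each of their groups equals or is matched to the group of the midpoint $z_{(i+i')/2}(e)$. Composing the two matchings gives the coupling.

Hence $\mu_x$ and $\mu_y$ can be coupled at distance at most $2$ with probability at least $1-6\eta$. The distance never exceeds $3$, so $W_1(\mu_x,\mu_y)\le2+6\eta\le2+\varepsilon$. ∎

### A.6 Proof of Proposition 5.2

Add the edges of $G(n,p)$ with $p=\log n/\sqrt n$. By Chernoff's bound, with probability $1-o(1)$, all degrees are $\sqrt n\log n+O(\sqrt n)$ and any two vertices have $O(\sqrt n)$ common neighbors. Also, any two disjoint sets of size $s=\lceil3\sqrt n\rceil$ are joined by an edge, since $n^{2s}e^{-ps^2}=o(1)$.

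For an edge $uv$, a maximal matching between $\mathcal N_u\setminus\mathcal N_v$ and $\mathcal N_v\setminus\mathcal N_u$ therefore misses only $O(\sqrt n)$ vertices. Send mass $1/\max(d_u,d_v)$ along each matching edge. The remaining mass is $O(1/\log n)$ and travels distance at most $3$. Thus $W_1\le1+O(1/\log n)$.

In any plan, only mass on common neighbors can stay in place. Thus $W_1\ge1-O(1/\log n)$. ∎
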